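\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\def\R{{\mathbb R}}
\def\x{{\mathbf x}}
\def\w{{\mathbf w}}
\def\z{{\mathbf z}}
\def\e{{\mathbf e}}
\def\g{{\mathbf g}}
\def\h{{\mathbf h}}
\def\bb{{\mathbf b}}
\def\br{{\mathbf r}}
\def\bu{{\mathbf u}}
\def\bv{{\mathbf v}}
\def\bxi{{\boldsymbol\xi}}
\def\bTheta{{\boldsymbol\Theta}}
\def\A{{\mathbf A}}
\def\B{{\mathbf B}}
\def\D{{\mathbf D}}
\def\E{{\mathbf E}}
\def\G{{\mathbf G}}
\def\I{{\mathbf I}}
\def\K{{\mathbf K}}
\def\Q{{\mathbf Q}}
\def\Z{{\mathbf Z}}
\def\bL{{\mathbf L}}
\def\bP{{\mathbf P}}
\def\bS{{\mathbf S}}
\def\cO{{\mathcal O}}
\DeclareMathOperator{\turn}{turn}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{How Many Least-Squares Problems\\ Does Bias-Only Training Solve?}
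\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient flow on the biases of a one-hidden-layer ReLU network passes through a
sequence of linear least-squares problems. We ask how long this sequence can be.
A bias may cross the same threshold many times, or stick to it, so it is not
evident that the sequence is even finite. We prove that for width $m$, output
weights $\pm1$, and $n$ training points, its length over the whole of training
is at most $(2mn^n)^{O(n^3)}$. This bound is polynomial in the width. It does
not depend on the inputs, their dimension, the labels, the hidden weights, or
the initial biases, and it assumes neither convergence nor nondegeneracy. Over
a fixed time horizon, the worst case grows with the width as $m^{\Theta(n)}$:
the length is at most of order $m^n$, and an open set of networks attains order
$m^{\lfloor(n-1)/2\rfloor}$. The upper bounds follow from a limit on how far the
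direction of the residual can turn. The lower bound makes the training dynamics
of a shallow network imitate a deep sawtooth network.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A ReLU network is easiest to analyze while its activation pattern stays fixed,
so much of the difficulty in understanding training lies in the moments when the
pattern changes. Bias-only training, which already suffices for universal
approximation~\cite{williams2025}, isolates this difficulty. Chaudhari and
Moura~\cite{chaudhari2026} observed that the training inputs cut the space of
biases into a rectangular grid, and that in each cell the loss is a
least-squares objective with a binary design matrix. They also showed that, from
a random initialization and over a fixed horizon, the code of each training
input differs from its initial value in $O(\sqrt m)$ bits.

That estimate counts the bits that differ, and not how often they have changed.
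We study the number of least-squares problems that the flow visits, counted with
repetition. The size of the grid gives no bound on this number, since the flow
can return to a cell. The vector field is discontinuous, so the flow can also
slide along the walls of the grid, and it need not be unique. Switches could
conceivably accumulate at a finite time, or continue forever as the flow
converges to a point on a wall. We show that neither happens, and that the count
is bounded in terms of the width and the sample size alone.

\textbf{Contributions.} Let $N(m,n,T)$ be the largest number of least-squares
problems visited before time $T$, over all datasets of $n$ points and all
networks of width $m$. For $n\ge3$, $m\ge4n$ and $0<T<\infty$, we prove
\[
\Big\lfloor\frac{m}{2n}\Big\rfloor^{\lfloor(n-1)/2\rfloor}
\le N(m,n,T)\le C_{n,T}\,m^n,
\qquad\qquad
N(m,n,\infty)\le(2mn^n)^{O(n^3)}.
\]
We first reduce the count to the total angle through which certain projections
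of the residual turn (Proposition~\ref{prop:reduction}). A Rolle-type argument
bounds this angle over short times and gives the bound $m^n$
(Theorem~\ref{thm:finite}). A nearly monotone Rayleigh quotient bounds it over
all time (Proposition~\ref{prop:turn} and Theorem~\ref{thm:main}). In
particular, the codes always freeze. The lower bound is stable under
perturbation, and it is exponential in $n$ already at width $4n$
(Theorem~\ref{thm:lower}). For fixed data and a random initialization, the count
over a fixed horizon is only $O(\sqrt m)$ (Proposition~\ref{prop:random}).

\textbf{Related work.} Lazy-training proofs bound the number of neurons that can
change state~\cite{du2019,chaudhari2026}, and the changes themselves have been
followed for special data~\cite{williams2019,boursier2022,wang2023}. In control
theory, piecewise affine systems with a \emph{continuous} vector field are known
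to switch finitely often in finite time~\cite{camlibel2006}, with a bound that is
uniform in the initial state~\cite{shen2014}. Those results do not cover a
discontinuous field or an infinite horizon. We know of no earlier bound for ReLU
training that is uniform in the data and in time. Our question is analogous to
counting the segments of the Lasso path~\cite{mairal2012} or the collisions of
hard balls~\cite{burago1998}. The proofs adapt four existing ideas: the Rolle
theorem for curves~\cite{khovanskii1996}, used with a matrix form of P\'olya's
factorization~\cite{polya1922}; the induction on dimension for products of
projections~\cite{meshulam1996,gunturk2019}; the control function in the proof of
Thom's gradient conjecture~\cite{kurdyka2000}; and the composition of sawtooth
functions~\cite{telgarsky2016}. We prove the versions that we need.

\section{Preliminaries}
\label{sec:prelim}

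\subsection{Bias-Only Gradient Flow}

The network of~\cite{chaudhari2026}, with scales $s_w,s_b>0$ and
$c=s_w^2s_b^2$, can be written as
\[
f(\x)=\sqrt{\frac cm}\sum_{j=1}^m a_j\,\sigma\big(b_j-\gamma_j(\x)\big),
\qquad
\gamma_j(\x)=-\frac{s_w}{s_b\sqrt d}\,\w_j^\top\x,
\]
where $\sigma$ is the ReLU, $a_j\in\{\pm1\}$ and $\w_j\in\R^d$. Only the biases
$b_j$ are trained, on the loss $\frac12\sum_{i=1}^n(f(\x_i)-y_i)^2$. The inputs
and hidden weights enter only through the \emph{thresholds}
$\gamma_{ij}=\gamma_j(\x_i)$, which we allow to be arbitrary real numbers.

We remove the factor $\sqrt{c/m}$ by rescaling the labels and time, so that a
horizon $T$ in the original units becomes $cT/m$. The residual $\br\in\R^n$ then
has entries $r_i=\sum_ja_j\sigma(b_j-\gamma_{ij})-y_i$. The \emph{pattern} of
neuron $j$ is $\z_j=(\mathbf 1[b_j>\gamma_{ij}])_{i\le n}\in\{0,1\}^n$, which is
the $j$th column of the matrix of activation codes. A \emph{trajectory} is a
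locally absolutely continuous curve $\bb:[0,\infty)\to\R^m$ such that, for each
$j$,
\begin{equation}
\dot b_j=-a_j\,\z_j^\top\br
\qquad\text{for almost every $t$ with }
b_j(t)\notin\{\gamma_{1j},\dots,\gamma_{nj}\}.
\label{eq:flow}
\end{equation}
Nothing is required of a bias that sits at a threshold, so our upper bounds hold
for every convention for $\sigma'(0)$. They hold in particular for
\emph{Filippov solutions}~\cite{filippov1988}, which exist for all time and
satisfy~\eqref{eq:flow} at thresholds too, with the undetermined entries of
$\z_j$ taken in $[0,1]$.

The thresholds of neuron $j$ divide the line into points and open intervals. A
\emph{face} of the grid is a product of one such set for each neuron. While the
trajectory stays in a face, the biases at thresholds are constant, and the others
follow the gradient flow of a least-squares problem with features $\z_j$. A
\emph{switch} is a time near which the face is not constant. For an open time
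interval $I$, let $N(I)$ be one plus the number of switches in $I$. If $I$ is cut
at finitely many points into open intervals $I_l$, then $N(I)\le\sum_lN(I_l)$.
We define $N(m,n,T)$ as the supremum of $N((0,cT/m))$ over all thresholds, signs,
labels and trajectories.

\subsection{Segments and Gates}

A \emph{segment} $p$ is a neuron $j$ together with one of its open intervals on
which the pattern is nonzero. Write $\z_p$ for this pattern. There are at most
$M=mn$ segments. The \emph{gate} $\chi_p(t)$ equals $1$ when $b_j(t)$ lies in the
interval and $0$ otherwise. Let $\xi_p(t)$ be $a_j$ times the point of the closed
interval nearest to $b_j(t)$. Then $\br-\sum_p\z_p\xi_p$ is constant, and almost
everywhere
\begin{equation}
\dot\xi_p=-\chi_p\,\z_p^\top\br,
\qquad
\dot\br=-\K(t)\,\br,
\qquad
\K(t)=\sum_p\chi_p(t)\,\z_p\z_p^\top.
\label{eq:gates}
\end{equation}
At most $m$ gates equal $1$ at any time. Hence $\K$ has integer entries in
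$[0,m]$, and $\|\K\|\le M$. Unmarked norms are Euclidean or operator norms.

A neuron that is strictly below all its thresholds is stationary, so by
continuity it is there at all times. Consequently, the switches are exactly the
times near which some gate is not constant.

\begin{lemma}[Monotone segments]
\label{lem:monotone}
If $\z_p^\top\br\ge0$ throughout an open interval, or $\z_p^\top\br\le0$
throughout, then $\chi_p$ switches at most twice in that interval.
\end{lemma}

\begin{proof}
By~\eqref{eq:gates}, $\xi_p$ is monotone. The times at which it lies strictly
between its endpoints therefore form an interval.
\end{proof}

Our bounds are independent of the data because the patterns are integer vectors.
We use this through the following lemma, where $\delta=n^{-n}$.

\begin{lemma}[Integer matrices]
\label{lem:integer}\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=0pt]
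\item If a positive semidefinite $n\times n$ integer matrix has norm at most
$B\ge1$, its nonzero eigenvalues are at least $B^{1-n}$, and its distinct
eigenvalues differ by at least $B^{-n^2}$.
\item If $\bv$ lies in the span of a nonempty set of binary vectors, some $\z$ in
the set has $|\z^\top\bv|\ge\delta\|\bv\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The product of the nonzero eigenvalues and the discriminant of the minimal
polynomial are nonzero integers. Every eigenvalue and every difference of
eigenvalues has magnitude at most $B$.
(ii) Choose a basis from the set and apply (i) to $\sum\z\z^\top$, which has norm
at most $n^2$. This gives $\sum(\z^\top\bv)^2\ge n^{2-2n}\|\bv\|^2$, and the sum
has at most $n$ terms.
\end{proof}

\section{Counting the Least-Squares Problems}
\label{sec:count}

The \emph{turning} of a curve $\bv$ on an interval $I$ is
\[
\turn_I(\bv)=\sup\sum_l\angle\big(\bv(t_{l-1}),\bv(t_l)\big),
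\]
where the supremum is over finite increasing sequences of times in $I$ at which
$\bv\ne\mathbf 0$. For an absolutely continuous curve that never vanishes, it is
the length of $\bv/\|\bv\|$. Turning is lower semicontinuous under pointwise
convergence. The turning on the union of two adjacent intervals is at most $\pi$
plus the sum of their turnings.

\subsection{Switches Require Turning}

Let $U\subseteq\R^n$ be a subspace spanned by binary vectors, with orthogonal
projector $\Pi_U$. We call an interval \emph{$U$-confined} if every gate $\chi_p$
with $\z_p\notin U$ is constant on it. Every interval is $\R^n$-confined.

\begin{proposition}[From turning to switches]
\label{prop:reduction}
Let $I_0$ be an open interval. Suppose that $\turn_I(\Pi_U\br)\le\Lambda$ for
every $U$ and every $U$-confined open interval $I\subseteq I_0$. Then
\[
N(I_0)\le\big[(1+\Lambda n^{n+1/2})(2M+1)\big]^n.
\]
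\end{proposition}

\begin{proof}
We show by induction on $\dim U$ that the same bound holds with exponent $\dim U$
for every $U$-confined open $I\subseteq I_0$. If $U=\{\mathbf 0\}$, all gates are
constant and $N(I)=1$.

Otherwise let $\theta=\delta/\sqrt n$. The turning of $\Pi_U\br$ up to time $t$
is nondecreasing in $t$. Cut $I$ where it passes the multiples of $\theta$. This
gives at most $1+\Lambda/\theta$ open intervals, on each of which any two nonzero
values of $\Pi_U\br$ make an angle of at most $\theta$. Fix one of these
intervals. If $\Pi_U\br$ vanishes on all of it, then $\xi_p$ is constant whenever
$\z_p\in U$, and there are no switches. If not, let $\e\in U$ be the direction of
one nonzero value.

Call a binary vector $\z\in U$ \emph{decided} if $|\z^\top\e|\ge\delta$. Since
$\|\z\|\theta\le\delta$, the function $\z^\top\br=\z^\top\Pi_U\br$ then has a
weakly constant sign. By Lemma~\ref{lem:monotone}, the gates with decided
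patterns switch at most $2M$ times in total. By Lemma~\ref{lem:integer}(ii), the
undecided binary vectors in $U$ span a subspace $U'$ that does not contain $\e$,
so $\dim U'<\dim U$. Cutting at the switches of the decided gates leaves at most
$2M+1$ intervals, and each of them is $U'$-confined.
\end{proof}

The induction is on the dimension of the space of residuals. Its depth is
therefore $n$, however many neurons there are.

\subsection{Finite Horizon: A Rolle Theorem for the Residual}

On a $U$-confined interval we separate the gates outside $U$ from those inside:
\begin{equation}
\K(t)=\A+\B(t),
\qquad
\A=\sum_{\z_p\notin U}\chi_p\z_p\z_p^\top,
\qquad
\B=\Pi_U\B\Pi_U.
\label{eq:split}
\end{equation}
Here $\A$ is constant, and both matrices are positive semidefinite with norm at
most $M$. The difficulty is that $\Pi_U\br$ may pass arbitrarily close to zero,
where its direction can move arbitrarily fast.

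\begin{proposition}[Short-time turning]
\label{prop:short}
If $I$ is $U$-confined and has length at most $1/(15nM)$, then
$\turn_I(\Pi_U\br)\le4n$.
\end{proposition}

\begin{proof}
For $n=1$ the residual never changes sign, so let $n\ge2$. Rescale time so that
$\|\A\|,\|\B\|\le1$ and $|I|\le1/(15n)$.

\emph{A chain of equations.}
Let $\lambda_1,\dots,\lambda_n\in[0,1]$ be the eigenvalues of $\A$. Put
$\G_0=\I$ and $\G_l=(\lambda_l\I-\A)\G_{l-1}$, so that $\|\G_l\|\le1$ and
$\G_n=\mathbf 0$. By~\eqref{eq:split}, the vectors $\h_l=\Pi_U\G_l\br\in\R^n$
satisfy
\[
\dot\h_l=\h_{l+1}-\lambda_{l+1}\h_l-\Pi_U\G_l\B\,\h_0,
\qquad 0\le l<n,\qquad \h_n=\mathbf 0.
\]
Stacking $\h_0,\dots,\h_{n-1}$ gives $\dot\h=(\bS+\E(t))\h$. The matrix $\bS$ has
identity blocks just above the diagonal and zeros elsewhere, and $\E$ is block
lower triangular. Moreover $\|\bS+\E\|\le2+\sqrt n\le2n$.

\emph{Removing the feedback.}
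Starting from $\bL=\I$ at the left end of $I$, solve
\[
\dot\bL=(\bS+\E)\bL-\bL\bS-\bL\D,
\]
where $\D$ is the block diagonal part of $(\bS+\E)\bL-\bL\bS$. Suppose that $\bL$
is block lower triangular with identity diagonal blocks. Then $\bS\bL-\bL\bS$ is
block lower triangular, and the right side is strictly so. The equation therefore
preserves this form of $\bL$. While $\|\bL\|\le2$, we have $\|\D\|\le5n$ and
$\|\dot\bL\|\le15n$, so the solution exists and obeys these bounds on all of $I$.
The vector $\g=\bL^{-1}\h$ satisfies $\dot\g=(\bS+\D)\g$, that is,
\begin{equation}
\dot\g_l=\D_l\,\g_l+\g_{l+1},
\qquad \g_0=\Pi_U\br,\qquad \g_n=\mathbf 0.
\label{eq:chain}
\end{equation}

\emph{The Rolle step.}
Assume first that none of $\g_0,\dots,\g_{n-1}$ ever vanishes, and let $\e_l$ be
their directions. Then $\turn_I(\g_{n-1})\le5n|I|\le1$. For $l<n-1$, let
$\vartheta$ be the angle between $\e_l$ and $\e_{l+1}$. By~\eqref{eq:chain},
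$\dot\e_l$ is the sum of a vector of norm at most $5n$ and a vector, of some norm
$\beta$, that points along the shortest arc toward $\e_{l+1}$. Hence
\[
\dot\vartheta\le5n-\beta+\|\dot\e_{l+1}\|
\]
almost everywhere. This includes the times with $\vartheta\in\{0,\pi\}$, since
there $\beta=0$, and $\dot\vartheta=0$ almost everywhere. Integrating, and using
$\|\dot\e_l\|\le5n+\beta$, gives
\[
\turn_I(\g_l)\le\pi+10n|I|+\turn_I(\g_{l+1})\le4+\turn_I(\g_{l+1}).
\]
Thus $\turn_I(\g_0)\le4n$.

\emph{Zeros.}
Keep $\D(t)$ fixed and regard~\eqref{eq:chain} as a linear system. Given
$\g_{l+1}$, variation of constants shows that $\g_l$ has a zero only if its
initial value lies on a certain Lipschitz curve. Such a curve is a null set of
$\R^n$, because $n\ge2$. Arbitrarily small changes to the initial values of
$\g_{n-1},\dots,\g_0$, in that order, therefore remove all zeros. Lower
semicontinuity of turning completes the proof.
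\end{proof}

\begin{theorem}[Finite horizon]
\label{thm:finite}
For all $m,n\ge1$ and $0<T<\infty$,
\[
N(m,n,T)\le\lceil15n^2cT\rceil\,(15n^{n+3})^n\,m^n.
\]
\end{theorem}

\begin{proof}
Cut $(0,cT/m)$ into $\lceil15n^2cT\rceil$ intervals of length at most
$1/(15nM)$. On each, apply Proposition~\ref{prop:reduction} with $\Lambda=4n$.
\end{proof}

\subsection{Infinite Horizon: The Residual Turns a Bounded Amount}

The proof of Proposition~\ref{prop:short} allowed the gates inside $U$ to be
arbitrary functions of time. Over an infinite horizon this is too generous:
alternating between two distinct patterns that are not orthogonal can make the
residual zigzag forever. We must use the fact that a gate closes only at an
endpoint of its segment.

A \emph{gated flow} on an interval consists of at most $M$ nonzero binary vectors
$\z_p$, measurable gates $\chi_p(t)\in\{0,1\}$ with $\sum_p\chi_p\le m$, and
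locally absolutely continuous curves $\bxi$ and $\bv$ such that
\begin{equation}
\dot\xi_p=-\chi_p\,\z_p^\top\bv,
\qquad
\dot\bv=\sum_p\z_p\dot\xi_p,
\qquad
\text{$\xi_p$ takes at most two values on $\{\chi_p=0\}$.}
\label{eq:gated}
\end{equation}
Every trajectory gives a gated flow with $\bv=\br$. For the rest of
Section~\ref{sec:count}, let
\[
\kappa=(2mn^n)^{n^2}.
\]
We write $X\lesssim Y$ or $X=\cO(Y)$ when $|X|\le\kappa^CY$ for an absolute
constant $C$. In particular, $X\lesssim1$ means $|X|\le\kappa^C$.

\begin{proposition}[Bounded length]
\label{prop:length}
There is a number $1\le\Gamma\lesssim1$ such that every gated flow satisfies
$\int_t^{t'}\|\dot\bxi\|_1\le\Gamma\|\bv(t)\|$ for all $t<t'$.
\end{proposition}

\begin{proof}
We begin with exact projections, following~\cite{meshulam1996,gunturk2019}. Given
$\bv_0$ and a word $\z_1,\dots,\z_q$ of nonzero binary vectors, let $\bv_l$ be the
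projection of $\bv_{l-1}$ onto $\z_l^\perp$. Define the \emph{cost} of the word as
$\sum_l|\z_l^\top\bv_{l-1}|$, and let $\Delta=\|\bv_0\|^2-\|\bv_q\|^2$. Suppose
that the word spans a subspace $U$ of dimension $k$, and put
$\alpha=3\sqrt n/\delta$.

\emph{Contraction.}
We claim that $\|\Pi_U\bv_0\|\le\alpha^k\sqrt\Delta$, which is trivial for $k=0$.
Let $\z_l$ be the first letter at which the span becomes $U$, and let $U'$ be the
span of the earlier letters. By induction,
$\|\Pi_{U'}\bv_0\|\le\alpha^{k-1}\sqrt\Delta$. The earlier projections change only
the component in $U'$ and do not lengthen it, so
$\|\bv_{l-1}-\bv_0\|\le2\alpha^{k-1}\sqrt\Delta$. Also
$|\z_l^\top\bv_{l-1}|\le\sqrt{n\Delta}$. Therefore
$|\z_i^\top\bv_0|\le3\sqrt n\,\alpha^{k-1}\sqrt\Delta$ for all $i\le l$, and
Lemma~\ref{lem:integer}(ii) proves the claim.

\emph{Cost.}
We claim that the cost is at most $\Gamma_k\|\bv_0\|$, where $\Gamma_0=0$ and
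$\Gamma_k=2\alpha^{2k}(\Gamma_{k-1}+\sqrt n)$. We may assume $\bv_0\in U$. Split
the word into successive shortest blocks that span $U$, followed by a remainder
that does not. By induction, each block and the remainder cost at most
$\Gamma_{k-1}+\sqrt n$ times the norm of the vector on which they start. Each
block multiplies that norm by at most $1-\alpha^{-2k}/2$. Summing the geometric
series proves the claim. We take $\Gamma=\Gamma_n\le(2n^n)^{O(n^2)}$.

\emph{Continuous time.}
Let $\Phi(\bv)\le\Gamma\|\bv\|$ be the supremum of the cost over all words started
at $\bv$. It is a seminorm, and
$\Phi(\Pi_{\z^\perp}\bv)\le\Phi(\bv)-|\z^\top\bv|$. For small $h>0$, the vector
$\bv+h\dot\bv$ is a convex combination of $\bv$ and the vectors
$\Pi_{\z_p^\perp}\bv$, the latter with weights $h\chi_p\|\z_p\|^2\ge h\chi_p$. By
convexity, $\frac{d}{dt}\Phi(\bv)\le-\|\dot\bxi\|_1$ almost everywhere.
Integrating gives the result.
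\end{proof}

Thus $\bv$ turns by at most $2\sqrt n\,\Gamma$ while its norm falls by a factor of
two. The norm may halve infinitely often, so we need a further argument to sum
over these scales.

\begin{proposition}[Bounded turning]
\label{prop:turn}
Every gated flow satisfies $\turn(\bv)\lesssim1$, on an interval of any length.
\end{proposition}

\begin{proof}
It suffices to treat a compact interval $[t_0,t_1]$. Since $\dot\bv=-\K\bv$, the
norm $\rho=\|\bv\|$ is nonincreasing, and it is either identically zero or
always positive. Assume the latter. Let $\Z$ have columns $\z_p$, so that
$\|\Z\|\le M$, and put $\bP=\operatorname{diag}(\chi_p)$ and
$\bu=\bxi-\bxi(t_1)$. Then
\begin{equation}
\dot\bu=-\bP\Z^\top\bv,
\qquad
\bv=\bv(t_1)+\Z\bu,
\qquad
\tfrac{d}{dt}\rho^2=-2\|\dot\bu\|^2,
\qquad
\|\bu\|\le\Gamma\rho,
\label{eq:basic}
\end{equation}
where the last inequality is Proposition~\ref{prop:length}.

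\emph{Separating the scales.}
The \emph{scales} are $\rho(t_1)$ and the values taken by each $|u_p|$ on
$\{\chi_p=0\}$. By~\eqref{eq:gated}, there are at most $2M+1$ of them. Let $W$ be
a sufficiently large absolute power of $\kappa$. Call $t$ \emph{exceptional} if
$\rho(t)\in[s/W,Ws]$ for some scale $s$. The exceptional times contribute at most
\[
(2M+1)\,\lceil2\log_2W\rceil\cdot2\sqrt n\,\Gamma\lesssim1
\]
to the turning. The remaining times form at most $2M+2$ intervals. We fix one of
them; the implied constants in the next step do not depend on $W$.

\emph{A nearly homogeneous flow.}
Let $s$ be the largest scale below $\rho$ on this interval. Then
$\rho(t_1)\le s\le\rho/W$. Any larger scale exceeds $W\rho\ge\|\bu\|$, so
$|u_p|\le s$ whenever $\chi_p=0$. Therefore
\begin{equation}
\bv=\Z\bP\bu+\cO(s),
\qquad
\dot\bu=-\Q\bu+\cO(s),
\qquad
\Q=\bP\Z^\top\Z\bP.
\label{eq:homog}
\end{equation}
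Also $\|\Z\bu\|\ge\rho/2$, so $\|\bu\|\ge\rho/(2M)$. Define
\[
\e=\frac{\bu}{\|\bu\|},\qquad
\omega=\|\dot\e\|,\qquad
R=\frac{\rho^2}{\|\bu\|^2},\qquad
\mu=-\frac{\bu^\top\dot\bu}{\|\bu\|^2},\qquad
\varepsilon=\frac{s}{\|\bu\|}.
\]
We have $\Gamma^{-2}\le R\le4M^2$ and $\varepsilon\le2M/W$. Since
$\mu=(\Z\bP\bu)^\top\bv/\|\bu\|^2$, equation~\eqref{eq:homog} gives
$|R-\mu|\le C_1\varepsilon$ for some $C_1\lesssim1$. We choose $W$ large enough
that $\varepsilon\le1$ and $\mu\ge\Gamma^{-2}/2$. As
$\dot\varepsilon=\mu\varepsilon$, it follows that
\begin{equation}
\int\sqrt\varepsilon\,dt\le2\Gamma^2\int\frac{\dot\varepsilon}{\sqrt\varepsilon}\,dt
\le4\Gamma^2.
\label{eq:summable}
\end{equation}

\emph{A control function.}
We have $\omega^2=\|\dot\bu\|^2/\|\bu\|^2-\mu^2$, so~\eqref{eq:basic} gives
$\dot R=-2\omega^2+2\mu(R-\mu)$. The corrected quotient $F=R-2C_1\varepsilon$
therefore satisfies
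\begin{equation}
\dot F\le-2\omega^2,\qquad |F|\lesssim1.
\label{eq:control}
\end{equation}

\emph{Slow turning occurs only near an eigenvalue.}
Let $\Sigma$ consist of $0$ and the eigenvalues of all possible matrices $\K$.
Then $|\Sigma|\le1+n(m+1)^{n^2}\lesssim1$. The matrices $\Q$ and
$\K=\Z\bP\Z^\top$ have the same nonzero eigenvalues. Hence the eigenvalues of $\Q$
lie in $\Sigma$, and by Lemma~\ref{lem:integer}(i) distinct ones differ by at
least $1/\kappa$. Let $\mu_0=\e^\top\Q\e$. If $\mu_0$ lies between consecutive
eigenvalues $\lambda<\lambda'$ of $\Q$, then $(\Q-\lambda\I)(\Q-\lambda'\I)$ is
positive semidefinite, which gives
\[
\|\Q\e\|^2-\mu_0^2\ge(\mu_0-\lambda)(\lambda'-\mu_0)
\ge\frac{\dist(\mu_0,\Sigma)}{2\kappa}.
\]
The outer inequality is trivial if $\mu_0$ is itself an eigenvalue.
By~\eqref{eq:homog}, the left side equals $\omega^2+\cO(\varepsilon)$, and
$\mu_0=F+\cO(\varepsilon)$. Thus
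\begin{equation}
\dist(F,\Sigma)\lesssim\omega^2+\varepsilon.
\label{eq:loj}
\end{equation}

\emph{Integration.}
The times with $\omega^2\le\varepsilon$ contribute at most $4\Gamma^2$ to
$\int\omega$, by~\eqref{eq:summable}. At almost every other time, $\dot F<0$ and
$F\notin\Sigma$. There \eqref{eq:control} and~\eqref{eq:loj} give
\[
\omega\le\frac{|\dot F|}{2\omega}
\lesssim|\dot F|\sum_{\lambda\in\Sigma}|F-\lambda|^{-1/2}.
\]
The function $F$ is monotone with $|F|\lesssim1$, so a change of variables yields
$\int\omega\lesssim1$. Finally, the curve
$\bv/\|\bu\|=\Z\e+\bv(t_1)/\|\bu\|$ has norm at least $1/\Gamma$ and speed at most
$M\omega+\dot\varepsilon$. Its turning, which equals that of $\bv$, is at most
$\Gamma(M\int\omega+1)\lesssim1$. Summing over the intervals completes the proof.
\end{proof}

The thresholds enter this proof only through the number of scales that they
define. Their values, and the gaps between them, play no role.

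\subsection{How Long Is the Whole Sequence?}

It remains to pass from the residual to its projection on $U$, which may be much
smaller. We first discard the modes that never affect this projection.

\begin{theorem}[All of training]
\label{thm:main}
There is an absolute constant $C$ such that, for all $m,n\ge1$,
\[
N(m,n,\infty)\le(2mn^n)^{Cn^3}.
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:reduction}, it suffices to show that
$\turn_I(\Pi_U\br)\lesssim1$ on every $U$-confined open interval $I$. We may assume
that $\Pi_U\br$ is not identically zero. Write $\K=\A+\B(t)$ as
in~\eqref{eq:split}.

\emph{The visible modes form a gated flow.}
Let $V=U+\A U+\dots+\A^{n-1}U$. This subspace is invariant under the symmetric
matrices $\A$ and $\B(t)$, so $\bv=\Pi_V\br$ satisfies $\dot\bv=-\K\bv$. Moreover
$\Pi_U\bv=\Pi_U\br$. If $\z_p\in U$, the original $\xi_p$ therefore satisfies
$\dot\xi_p=-\chi_p\z_p^\top\bv$. If $\z_p\notin U$, redefine $\xi_p$ by integrating
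that equation. Its gate is constant, so it takes at most one value on
$\{\chi_p=0\}$. We obtain a gated flow, and by Proposition~\ref{prop:turn} the
curve $\e=\bv/\|\bv\|$ has length $\lesssim1$.

\emph{A small projection forces turning.}
Consider $\sum_{l<n}\sum_{\z}(\A^l\z)(\A^l\z)^\top$, where $\z$ runs over a binary
basis of $U$. This is an integer matrix with range $V$ and norm at most
$n^3M^{2n}$. Since $\e\in V$, Lemma~\ref{lem:integer}(i) gives
$1\lesssim\max_{l<n}\|\Pi_U\A^l\e\|$. On the other hand, with
$\nu=\e^\top\K\e\in[0,M]$,
\[
\A\e-\nu\e=-\dot\e-\B\,\Pi_U\e,
\qquad
\|\A^l\e-\nu^l\e\|\le lM^{l-1}\|\A\e-\nu\e\|.
\]
Hence $\|\Pi_U\A^l\e\|\lesssim\|\Pi_U\e\|+\|\dot\e\|$ for $l<n$. There is thus a
constant $\beta>0$ with $1/\beta\lesssim1$ such that, almost everywhere,
\begin{equation}
\|\Pi_U\e\|+\|\dot\e\|\ge3\beta.
\label{eq:observe}
\end{equation}

\emph{Combining the two time scales.}
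Cut $I$ into $\lesssim1$ intervals, on each of which $\e$ travels a distance of at
most $\beta$. If $\|\Pi_U\e\|\ge\beta$ throughout such an interval, then
$\Pi_U\e$ turns by at most $1$ on it. Otherwise $\|\Pi_U\e\|\le2\beta$ throughout.
Then $\|\dot\e\|\ge\beta$ by~\eqref{eq:observe}, so the interval has length at most
$1$. By Proposition~\ref{prop:short}, the turning on it is at most
$15nM(4n+\pi)$. Adding these bounds, with $\pi$ for each cut, gives
$\turn_I(\Pi_U\br)\lesssim1$.
\end{proof}

Every trajectory therefore has a last switch. From then on, training is exactly
one linear least-squares flow, possibly with some biases held at thresholds, and
the biases converge exponentially fast. This holds at every width, whether or not
the loss tends to zero. The conclusion extends to any test input $\x$. Between
switches, $b_j-\gamma_j(\x)$ is a constant plus at most $n$ real exponentials, so
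it vanishes identically or has at most $n$ zeros. The code of $\x$ therefore
changes at most $(mn+1)N(m,n,\infty)$ times.

The theorem needs continuous time. One neuron and two inputs can realize the loss
$\frac12(b-1)^2+\frac12(\sigma(b)+2)^2$ on $[-2,1]$. Gradient descent from $b=0$
with any step size in $(0,1)$ stays in this interval and crosses zero infinitely
often.

\section{Examples}
\label{sec:examples}

\subsection{Worst Case: A Cascade of Sawtooth Waves}

We now show that the degree of the polynomial must grow with $n$. We arrange the
training inputs in levels, with much smaller residuals at each successive level.
The residual at one level sweeps a group of biases back and forth. Each sweep
carries them across many thresholds, which makes the residual at the next level
oscillate many times.

\begin{theorem}[Long sequences]
\label{thm:lower}
Let $n\ge3$, $m\ge4n$ and $T>0$, and let the inputs be the standard basis of
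$\R^n$. There are output signs and a nonempty open set of hidden weights, initial
biases and labels for which every Filippov solution crosses thresholds
transversally at no fewer than
$\lfloor m/(2n)\rfloor^{\lfloor(n-1)/2\rfloor}$ distinct times before the
horizon $T$.
\end{theorem}

\begin{proof}
With these inputs, the hidden weights realize any matrix of thresholds. Let
$k=\lfloor m/(2n)\rfloor\ge2$ and $L=\lfloor(n-1)/2\rfloor$.

\emph{The waves.}
Let $\Omega$ be the odd $2$-periodic function with
$\Omega(s)=\min\{1,4ks,4k(1-s)\}$ on $[0,1]$. We construct functions
$\phi_0,\dots,\phi_L$ with
\[
\phi_\ell'(\tau)=\nu_\ell\,\Omega(k^\ell\tau+\theta_\ell),\qquad \nu_\ell>0,
\]
starting from $\nu_0=1$ and $\theta_0=0$. As a function of
$s=k^\ell\tau+\theta_\ell$, the wave $\phi_\ell$ is even, $2$-periodic, strictly
increasing on $[0,1]$, and affine on $[\frac1{4k},1-\frac1{4k}]$. The function
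$\Omega(ks+\frac12)$ is also even and $2$-periodic. On $[0,1]$ it has $2k$ kinks,
at $s=(i-\frac12\pm\frac1{4k})/k$ for $1\le i\le k$. All of them lie strictly inside
the range where $\phi_\ell$ is affine. The function is constant before the first
kink and after the last, and its slope changes by the same absolute amount at each
kink. Hence there are $\nu_{\ell+1}>0$, signs $\varsigma_{\ell i}$, and numbers
$g_{\ell i}$ such that, for all $\tau$,
\begin{equation}
\nu_{\ell+1}\,\Omega(ks+\tfrac12)
=\nu_{\ell+1}+\sum_{i=1}^{2k}\varsigma_{\ell i}\,\sigma(\phi_\ell-g_{\ell i}).
\label{eq:wave}
\end{equation}
We let $\phi_{\ell+1}$ be an antiderivative of~\eqref{eq:wave} in $\tau$. Note that
$|\phi_\ell'|=\nu_\ell$ whenever $\phi_\ell$ is sufficiently close to one of the
$g_{\ell i}$. We use the window $J=[\frac18,\frac78]$, on which $\phi_0'=1$.

\emph{The network.}
Fix a small $\epsilon>0$. Name $2L+1\le n$ of the inputs $(\ell,q)$, where
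$0\le\ell\le L$ and $q=\pm1$, omitting $(L,-1)$. For each input $(\ell+1,q)$ and
each $i\le2k$, use one neuron $j=(\ell,i,q)$ with sign $a_j=-q\,\varsigma_{\ell i}$
and initial bias $\epsilon^{\ell+1}\phi_\ell(\frac18)$. Give it the threshold
\[
-1\ \text{ at input }(\ell,a_j),
\qquad
\epsilon^{\ell+1}g_{\ell i}\ \text{ at input }(\ell+1,q),
\qquad
+1\ \text{ at every other input}.
\]
This uses at most $4kL\le m$ neurons. The remaining neurons have bias $0$ and all
thresholds equal to $+1$. The label of $(\ell,q)$ is $q\,\epsilon^\ell\nu_\ell$ plus
the sum of $a_j$ over the neurons whose threshold there is $-1$. Unused inputs
have label $0$.

\emph{The dynamics.}
Write $t=\epsilon(\tau-\frac18)$, $b_j=\epsilon^{\ell+1}B_j$ for $j=(\ell,i,q)$, and
$r_{\ell,q}=\epsilon^\ell R_{\ell,q}$. While all $|b_j|<1$, a Filippov solution
satisfies
\begin{align*}
\frac{dB_j}{d\tau}&=-a_j\big(R_{\ell,a_j}+\epsilon\,\zeta_jR_{\ell+1,q}\big),
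\qquad \zeta_j\in[0,1],\\
R_{\ell,q}&=-q\Big(\nu_\ell+\sum_{i}\varsigma_{\ell-1,i}\,
\sigma\big(B_{(\ell-1,i,q)}-g_{\ell-1,i}\big)\Big)+O(\epsilon\|B\|),
\end{align*}
where the sum is empty for $\ell=0$. At $\epsilon=0$ this system has a globally
Lipschitz right side. By~\eqref{eq:wave}, its solution on $J$ is
$B_{(\ell,i,q)}=\phi_\ell$, with $R_{\ell,q}=-q\,\phi_\ell'$. By Gr\"onwall's
inequality,
\[
B_j=\phi_\ell+O(\epsilon),\qquad \frac{dB_j}{d\tau}=\phi_\ell'+O(\epsilon)
\]
uniformly on $J$, for every choice of the $\zeta_j$. In particular, $|b_j|<1$
persists. The same estimates hold if the thresholds, labels and initial biases are
changed by less than $\epsilon^{L+1}$, which gives the open set.

\emph{The count.}
For small $\epsilon$, every encounter with a threshold during $J$ is transversal,
because the velocity on both sides is $\phi_\ell'+O(\epsilon)$ and
$|\phi_\ell'|=\nu_\ell$. The kinks of $\phi_L'$ form two arithmetic progressions
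with step $k^{-L}$. At least $2(\lceil\frac34k^L\rceil-1)\ge k^L$ of them lie in the
interior of $J$. At each one, $\phi_{L-1}$ passes through some $g_{L-1,i}$ with
nonzero speed, so the corresponding bias crosses its threshold at a nearby time.
For small $\epsilon$, these times are distinct and less than $cT/m$.
\end{proof}

For fixed $n\ge3$ and $T$, Theorems~\ref{thm:finite} and~\ref{thm:lower} show that
$N(m,n,T)=m^{\Theta(n)}$ as $m\to\infty$. During the cascade only one bit of each
neuron's pattern ever changes. The codes thus stay within $m$ bits of their initial
values, while the number of switches is exponential in $n$.

\subsection{Typical Case: Random Initialization}

Under the initialization of~\cite{chaudhari2026}, with independent standard
Gaussian weights and biases and uniform signs, the cascade has positive
probability for suitable labels. When the data are fixed and the width grows,
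however, repeated switches change the count only by a constant factor.

\begin{proposition}[Few switches from a random start]
\label{prop:random}
Fix distinct unit-norm inputs, labels, a horizon $T<\infty$, and $\eta\in(0,1)$.
There is a constant $C$ such that, for all large $m$, with probability at least
$1-\eta$ every trajectory has at most $C\sqrt m$ switches before $T$.
\end{proposition}

\begin{proof}
We use the original units. The proof of~\cite[Proposition~5]{chaudhari2026}, which
applies to every trajectory, shows that with probability at least $1-\eta/3$ the
initial residual is bounded and only $O(\sqrt m)$ neurons can reach a threshold
before $T$. By the law of large numbers, $\frac cm\K(0)$ converges in probability
to a fixed symmetric matrix $\bTheta^\star$. So with probability at least
$1-\eta/2$, we have $\frac cm\K(t)=\bTheta^\star+o(1)$ uniformly on $[0,T]$. Then,
for every nonzero binary $\z$, the function $\z^\top\br(t)$ and its derivative are
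within $o(1)$ of $\psi(t)=\z^\top e^{-t\bTheta^\star}\br(0)$ and its derivative.

The initial residuals for which $\psi$ has a multiple zero in $[0,T]$ form a closed
null set. Indeed, this set is a hyperplane if $\z$ is an eigenvector of
$\bTheta^\star$, and otherwise it is a smooth one-parameter union of subspaces of
codimension two. The vector $\br(0)$ converges in law to a Gaussian. That Gaussian
is nondegenerate, because ReLUs with distinct thresholds are linearly independent.
Hence there is a $\beta>0$ such that, with probability at least $1-\eta/2$, we have
$|\psi|+|\dot\psi|\ge\beta$ on $[0,T]$ for every $\z$.

On both events, and for large $m$, the function $\z^\top\br$ can vanish only where
$|\psi|<\beta/2$, and it is strictly monotone on each component of that set. Since
$\psi$ is a sum of at most $n$ real exponentials, there are at most $n+1$
components. By Lemma~\ref{lem:monotone}, each gate switches $O(n)$ times, and only
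$O(\sqrt m)$ gates switch at all.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The sequence of least-squares problems solved by bias-only gradient flow is always
finite. For $n$ training points, its length is bounded by a polynomial in the width
that depends on nothing but $n$. Over a fixed horizon, the worst-case exponent lies
between $\lfloor(n-1)/2\rfloor$ and $n$. Over an infinite horizon we have proved
only that it is $O(n^3)$, and we do not know whether $O(n)$ holds there as well.
The infinite-horizon proof uses output weights $\pm1$ to make the kernel an integer
matrix. It remains open whether a uniform bound survives for arbitrary output
weights, or when the hidden weights are also trained.

\end{document}
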